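# A RANK BUDGET IS WORTH EXPONENTIALLY LITTLE: TWO-POLICY SELECTION AT A RANK-ZERO TIE WITH UNBOUNDED LOCAL RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Gaussian game that governs selection between two tied policies at a rank-zero center. A matrix of rank at most $r$ is observed in white noise, and the sign of its inner product with a known gradient must be decided. At fixed local radius, the minimax regret is known to be governed by the top $r$ singular values of the gradient. We show that at radius $R\ge1$ it is governed, up to universal constants, by the top $r\lceil R^2\rceil$.

At unbounded radius, we ask what fraction of the unconstrained regret the rank budget can save, over all gradients and dimensions. This fraction is at most one third, and it is $e^{-\Theta(r)}$. For squared-error estimation of the same inner product, it is $\Theta(\log^2(2r)/r^2)$. For rank one and the flat gradient we solve the game in the large-dimension limit, where the saving is about $10.4\%$. Finally, for $m$ tied policies with orthonormal gradients, the budget can change the order of the unbounded-radius regret only when $\log m\gg r^2$, and this threshold is attained.

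## 1 INTRODUCTION

A rank budget buys little once the local radius is released. The paper *Rank is not enough* (Anonymous, 2027; henceforth RNE) reduces local policy selection in structured MDPs to a Gaussian game. For one rank-constrained block, a rank-zero center and isotropic Fisher information, the observation is

$$Z=\Theta+W\in\mathbb R^{d_1\times d_2},\qquad \operatorname{rank}\Theta\le r,\qquad \|\Theta\|_{\rm F}\le R, \tag{1}$$

where $W$ has independent standard normal entries. Two tied policies have gradients $\pm G$, and choosing the worse one costs $2|\langle G,\Theta\rangle|$.

Let $\|G\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $G$. RNE bounds the minimax regret by

$$c_R\|G\|_{(r)}\le \mathfrak R_R(r,G)\le R\|G\|_{(r)},\qquad c_R=\max_{0\le t\le R}2t\Phi(-t). \tag{2}$$

At fixed $R$, the flat gradient $I_d/\sqrt d$ is therefore easier than a concentrated one by a factor of order $\sqrt{d/r}$.

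Local asymptotic minimax theory usually continues by letting $R\to\infty$, and in that limit (2) does not determine the order of the regret. Without a rank budget the limit is $c_\infty\|G\|_{\rm F}$. Here $c_\infty=0.3399\ldots$, and the maximum defining it is attained at $t_*=0.7517\ldots$ (Hirano & Porter, 2009; Tetenov, 2012). We ask how much of this regret the rank budget can remove.

**Headline result: the value of a rank budget.** Let $\Delta_r^{\rm reg}$ be the largest relative saving at $R=\infty$, over all gradients and dimensions. Let $\Delta_r^{\rm est}$ be the same quantity for squared-error estimation of $\langle G,\Theta\rangle$. We prove

$$\boxed{\Delta_r^{\rm reg}=e^{-\Theta(r)},\qquad \Delta_r^{\rm est}=\Theta\!\left(\frac{\log^2(2r)}{r^2}\right).} \tag{3}$$

Both upper bounds follow from one theorem. For every $G$, priors on rank-$r$ matrices reproduce the unconstrained scalar experiment on bounded intervals, with error exponentially small in $r$.

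**Second result: the crossover.** For $R\ge1$, the regret lies between $0.23$ and $1.34$ times $\|G\|_{(r\lceil R^2\rceil)}$. The $\sqrt{d/r}$ separation thus shrinks to a constant once $R$ reaches $\sqrt{d/r}$. For $r=1$ and the flat gradient, we compute the whole crossover curve as $d\to\infty$.

**Consequences for policy selection.** For the full-policy MDP pair of RNE, the ratio of the two limiting regrets is eventually at most $3/2$ as $R\to\infty$, whatever $d$ and $r$ are. A rank budget does give unbounded gains when enough policies are tied. For orthonormal gradients, the number required is $e^{\Theta(r^2)}$.

**Relation to prior work.** Over convex symmetric parameter sets, linear functionals and binary decisions are analyzed through hardest one-dimensional subproblems (Donoho, 1994; Yata, 2021). Nonconvex sets call for mixtures (Cai & Low, 2004). Under sparsity, the constraint can improve the rate by an unbounded factor (Collier et al., 2017; Xie & Huang, 2025). Low rank also helps when the signal is strong (Xia & Yuan, 2021).

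Weak spikes cannot be reliably detected (Carpentier & Nickl, 2015; Perry et al., 2018). The second-moment calculation behind that fact already gives a constant-order lower bound for the flat gradient. Our rank-one solution builds on the likelihood theory of spiked Wigner matrices (Aizenman et al., 1987; Banerjee & Ma, 2018; El Alaoui et al., 2020) and on spectral tests (Chung & Lee, 2019; Jung et al., 2020). Lower bounds by moment matching go back at least to Lepski et al. (1999).

## 2 THE GAUSSIAN GAME AND ITS RADIUS

For gradients $G_1,\dots,G_m$ and $R\in(0,\infty]$, define

$$\mathfrak R_R(r;G_1,\dots,G_m)=\inf_{\hat I}\ \sup_{\Theta}\ \mathbb E\Big[\max_i\langle G_i,\Theta\rangle-\langle G_{\hat I(Z)},\Theta\rangle\Big].$$

The infimum is over randomized rules, and $\Theta$ ranges over the set in (1). Write $\mathfrak R_R(r,G)=\mathfrak R_R(r;G,-G)$ and

$$\mathfrak M(r,G)=\inf_{\hat t}\ \sup_{\operatorname{rank}\Theta\le r}\mathbb E\big(\hat t(Z)-\langle G,\Theta\rangle\big)^2 .$$

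Randomized rules form a weak-$*$ compact set on which the regret at each $\Theta$ is continuous. Hence $\mathfrak R_R\uparrow\mathfrak R_\infty$ as $R\to\infty$.

When $\|G\|_{\rm F}=1$, the statistic $\langle G,Z\rangle$ gives $\mathfrak R_\infty(r,G)\le c_\infty$ and $\mathfrak M(r,G)\le1$. Both are equalities if $\operatorname{rank}G\le r$. We therefore set

$$\Delta_r^{\rm reg}=\sup\Big(1-\frac{\mathfrak R_\infty(r,G)}{c_\infty}\Big),\qquad \Delta_r^{\rm est}=\sup\big(1-\mathfrak M(r,G)\big),$$

with suprema over all dimensions and all $G$ of unit Frobenius norm. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Theorem 2.1 (Radius law).** *For every $G$, every $r\ge1$ and every $1\le R<\infty$,*

$$\boxed{0.23\,\|G\|_{(r\lceil R^2\rceil)}\le\mathfrak R_R(r,G)\le1.34\,\|G\|_{(r\lceil R^2\rceil)}.} \tag{4}$$

**Why the radius multiplies the rank.** Suppose $G$ is diagonal. A rank-one matrix $uu^\top$ can have any nonnegative diagonal. Giving the coordinates of $u$ random signs makes its off-diagonal part hard to detect. That part still uses Frobenius norm, and radius $R$ allows each rank-one term to cover about $R^2$ diagonal entries.

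## 3 THE VALUE OF A RANK BUDGET

For $\|G\|_{\rm F}=1$, put $Z^\perp=Z-\langle G,Z\rangle G$.

**Theorem 3.1 (Low rank imitates the unconstrained experiment).** *Let $\|G\|_{\rm F}=1$, $r\ge1$ and $T\ge1$. There are a law $Q$ and finitely supported priors $\pi_t$, $|t|\le T$, such that $\pi_t$ is carried by $\{\operatorname{rank}\Theta\le r,\ \langle G,\Theta\rangle=t\}$ and*

$$\boxed{\sup_{|t|\le T}\operatorname{TV}\Big(\mathcal L_{\pi_t}\big(\langle G,Z\rangle,Z^\perp\big),\ N(t,1)\otimes Q\Big)\le CT\,e^{-cr/T}.} \tag{5}$$

The bound depends on neither the dimensions nor the spectrum of $G$.

**Theorem 3.2 (Largest possible savings).** *For every $r\ge1$,*

$$\boxed{c\,e^{-4r}\le\Delta_r^{\rm reg}\le\min\Big\{\frac13,\ Ce^{-cr}\Big\},\qquad c\,\frac{\log^2(2r)}{r^2}\le\Delta_r^{\rm est}\le C\,\frac{\log^2(2r)}{r^2}.} \tag{6}$$

*Both lower bounds are achieved by $G=I_d/\sqrt d$ once $d$ is large enough in terms of $r$.*

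**Construction and proof.** The prior in Theorem 3.1 copies the leading singular components of $tG$. It represents the rest by $\sum_j\lambda_j(t)u_ju_j^\top$, with independent randomly signed vectors $u_j$. The analysis has three steps.

1. We move the amplitudes $\lambda_j(t)$ so that their sum is $t$ while the power sums of orders $2,\dots,\ell$ stay constant, with $\ell\asymp r/T$.
2. The $k$th cumulant of the off-diagonal part depends on the amplitudes only through $\sum_j\lambda_j^k$. We bound these cumulants, free of dimension, up to order $\ell$.
3. We differentiate the law of the observation along the path. The first $\ell$ orders cancel, and the remainder has $L^1$ norm $O(2^{-\ell})$.

The amplitudes are deterministic, so $\langle G,\Theta\rangle$ equals $t$ exactly. The law $Q$ need not be close to pure noise, which is why we compare neighboring priors with each other.

For the lower bounds in (6), we correct the trace by a spectral statistic that responds to a spike $\lambda\in[-1,1]$ by $\sin(\omega\lambda)/\omega$. It cancels some of the noise in the trace, and the rank budget limits its bias to $O(r/\omega)$.

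## 4 THE EXACT RANK-ONE GAME

For $0<t<2^{-1/2}$, define

$$s(t)=\sqrt{\tfrac12\operatorname{artanh}(2t^2)},\qquad \psi(t)=2t\,\Phi(-s(t)).$$

**Theorem 4.1 (Crossover curve).** *Let $R_d/\sqrt d\to\tau\in(0,\infty]$, where $R_d=\infty$ is allowed. Then*

$$\boxed{\lim_{d\to\infty}\mathfrak R_{R_d}\big(1,I_d/\sqrt d\big)=\sup_{0<t<\min\{\tau,\,2^{-1/2}\}}\psi(t).} \tag{7}$$

*The limit is attained by the sign of an odd linear spectral statistic of $Z+Z^\top$.*

Numerically, $\psi$ has maximum $0.3046\approx0.896\,c_\infty$, at $t\approx0.554$.

**Interpretation.** The asymptotically least favorable alternatives are symmetric spikes below the spectral detection threshold. The expansion $s(t)^2=t^2+\frac43t^6+\cdots$ separates two sources of information about their sign. The first term comes from the trace, which is informative without any rank assumption. The others come from odd spectral statistics of degree at least three, and they account for the whole saving.

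## 5 FULL-POLICY MDPS AND LARGER TIES

### 5.1 THE RANK-DIFFUSION PAIR

Fix $d\ge r\ge1$. RNE constructs two MDP tasks with comparison gradients proportional to $G^{\rm conc}=r^{-1/2}\operatorname{diag}(I_r,0)$ and $G^{\rm flat}=d^{-1/2}I_d$. Its Theorem L.10 and the proof identify their limiting local minimax regrets, for each fixed $R$. They are the values of game (1) on $2d\times d$ matrices, with these gradients padded by zero rows and multiplied by a common factor $\beta_d>0$.

Let $\varrho_R(d,r)$ be the concentrated-to-flat ratio of the two limits.

**Corollary 5.1 (Collapse of the separation).** *For $R\ge1$,*

$$\frac14\le\frac{\varrho_R(d,r)}{\max\big\{1,\sqrt{d/(r\lceil R^2\rceil)}\big\}}\le\frac32 .$$

*The limit $\varrho_\infty=\lim_{R\to\infty}\varrho_R$ satisfies*

$$1\le\varrho_\infty(d,r)\le\min\{3/2,\ 1+Ce^{-cr}\},\qquad \lim_{d\to\infty}\varrho_\infty(d,1)=\frac{c_\infty}{\max\psi}\approx1.116 .$$

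*Proof.* Zero padding does not change the value. A rule can ignore the added rows, since deleting rows increases neither rank nor norm. Conversely, nature can set those rows to zero, which makes their observations ancillary.

Because $G^{\rm conc}$ has rank $r$ and $R\ge t_*$, we have $\mathfrak R_R(r,G^{\rm conc})=c_\infty$. Thus $\varrho_R=c_\infty/\mathfrak R_R(r,G^{\rm flat})$. Now apply Theorems 2.1, 3.2 and 4.1. □

This agrees with the separation in RNE, whose constants depend on $R$, and it determines that dependence.

### 5.2 HOW MANY POLICIES MAKE RANK USEFUL

**Theorem 5.2 (The $e^{r^2}$ threshold).** *Let $m\ge2$, and let $G_1,\dots,G_m$ be orthonormal in the Frobenius inner product. For every $r\ge1$,*

$$\boxed{c\min\{r,\sqrt{\log m}\}\le\mathfrak R_\infty(r;G_1,\dots,G_m)\le\sqrt{2\log m}.} \tag{8}$$

*If the gradients are also $d\times d$ with operator norm $d^{-1/2}$, the value is at most $16r$. It is then of order $\min\{r,\sqrt{\log m}\}$.*

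Such families exist for every $m$: place $m$ rows of a Hadamard matrix of order $d\ge m$ on diagonals and divide by $\sqrt d$.

## 6 RELATED WORK, SCOPE, AND CONCLUSION

**Closest antecedents.**

| Earlier work | What it supplies | What is added here |
|---|---|---|
| RNE | The game, its MDP realization and (2) | The order at every $R\ge1$, and the savings at $R=\infty$ |
| Sparse linear functionals (Collier et al., 2017; Xie & Huang, 2025) | Rates under a nonconvex constraint | Under a rank constraint, the leading constant as $r\to\infty$ and its worst-case correction |
| Spiked Wigner testing (El Alaoui et al., 2020; Jung et al., 2020) | Optimal tests for prescribed subcritical spikes | A minimax sign rule against all rank-one means, including nonsymmetric and unbounded ones |
| Moment matching (Lepski et al., 1999) | Indistinguishable product priors | Deterministic matched amplitudes, with a bound uniform over gradients |

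**Scope.** The results concern one rank-constrained block at a rank-zero center in white Gaussian noise. The MDP corollary imports the limit theorem of RNE and sends the sample size to infinity before $R$ or $d$. The two exponential rates in (6) have different constants, and we have not optimized the one in the upper bound. Theorem 4.1 covers only rank one and the flat gradient. Theorem 5.2 requires orthonormal gradients.

**Open directions.** Our bounds place $\Delta_1^{\rm reg}$ between about $0.104$ and $1/3$. We conjecture that the lower value is correct, so that flat gradients gain most from a rank-one budget. The sharp exponential rate of $\Delta_r^{\rm reg}$ also remains open.

**Conclusion.** At a binary rank-zero tie, a large gain from low rank requires a bound on the size of the perturbation as well. Without that bound, the rule that ignores the rank budget is within a factor $3/2$ of minimax, and within a factor $1+Ce^{-cr}$.

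## REFERENCES

M. Aizenman, J. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 112, 1987.

Anonymous. Rank is not enough: Adaptive policy selection at singular ties. Under review, ICLR 2027.

Z. Bai and J. Yao. On the convergence of the spectral empirical process of Wigner matrices. *Bernoulli*, 11, 2005.

D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567, 2018.

A. Barvinok and N. Barvinok. More on zeros and approximation of the Ising partition function. *Forum Math. Sigma*, 9, 2021.

T. Cai and M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32, 2004.

A. Carpentier and R. Nickl. On signal detection and confidence sets for low rank inference problems. arXiv:1507.03829, 2015.

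H. W. Chung and J. O. Lee. Weak detection of signal in the spiked Wigner model. *ICML*, 2019.

O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45, 2017.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

A. El Alaoui, F. Krzakala, and M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 48, 2020.

M. E. Fisher. Critical temperatures of anisotropic Ising lattices II. *Phys. Rev.*, 162, 1967.

R. Gill and B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1, 1995.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 2005.

K. Hirano and J. Porter. Asymptotics for statistical treatment rules. *Econometrica*, 77, 2009.

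S. Janson. Random regular graphs: Asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 4, 1995.

J. H. Jung, H. W. Chung, and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

V. Patel, G. Regts, and A. Stam. A near-optimal zero-free disk for the Ising model. arXiv:2311.05574, 2023.

A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 46, 2018.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

A. Tetenov. Statistical treatment choice based on asymmetric minimax regret criteria. *J. Econometrics*, 166, 2012.

D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. *J. R. Stat. Soc. B*, 83, 2021.

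J. Xie and D. Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595, 2025.

K. Yata. Optimal decision rules under partial identification. arXiv:2111.04926, 2021.

## A CONVENTIONS AND THE RADIUS LAW

The model is invariant under left and right orthogonal transformations. In binary problems we therefore take $G$ diagonal, with entries $\sigma_1\ge\sigma_2\ge\cdots\ge0$. Square matrices are placed in the upper-left corner. The symbols $\epsilon_a$ denote independent uniform signs, and a prime on a random object denotes an independent copy.

We use two standard facts. First, if $P_\pm$ are the laws of $Z$ under feasible priors on $\{\langle G,\Theta\rangle=\pm t\}$, then

$$\mathfrak R_R(r,G)\ge t\,\big(1-\operatorname{TV}(P_+,P_-)\big). \tag{9}$$

Second, termwise comparison with Gaussian moments gives

$$\mathbb E\Big(\sum_a h_a\epsilon_a\Big)^{2n}\le(2n-1)!!\,\Big(\sum_ah_a^2\Big)^n. \tag{10}$$

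**Proof of Theorem 2.1.** Assume $G\neq0$. Put $k=r\lceil R^2\rceil$ and $b=\|G\|_{(k)}$.

*Upper bound.* Let $G_k$ retain the first $k$ diagonal entries. Every feasible $\Theta$ has nuclear norm at most $\sqrt rR$, so

$$|\langle G-G_k,\Theta\rangle|\le\frac b{\sqrt k}\sqrt r\,R\le b .$$

Choose the sign of $\langle G_k,Z\rangle$. When $|\langle G,\Theta\rangle|=bx$, the regret is at most $2bx\Phi(1-x)$. For $x\le1$, this is at most $bx(2-x)\le b$. For $x\ge1$, writing $x=1+(x-1)$ bounds it by $b(1+c_\infty)<1.34\,b$.

*Lower bound.* Partition the first $\min\{k,d_1,d_2\}$ indices into sets $B_1,\dots,B_r$ of size at most $\lceil R^2\rceil$. Put

$$h_a=\sigma_a/b,\qquad u_j=\sum_{a\in B_j}\sqrt{h_a}\,\epsilon_ae_a,\qquad \Theta=0.4\sum_{j\le r}u_ju_j^\top .$$

Then $\operatorname{rank}\Theta\le r$ and $\langle G,\Theta\rangle=0.4\,b$. By Cauchy–Schwarz, $\|\Theta\|_{\rm F}^2\le0.16\lceil R^2\rceil\le R^2$.

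We have $\langle\Theta,\Theta'\rangle=0.16\,U$, where $U=\sum_j\big(\sum_{a\in B_j}h_a\epsilon_a\epsilon_a'\big)^2$. Minkowski's inequality and (10) give $\mathbb EU^n\le(2n-1)!!$.

Let $L_\pm$ be the likelihood ratios of the priors $\pm\Theta$ against pure noise. Then

$$\operatorname{TV}(P_+,P_-)^2\le\tfrac14\mathbb E_0(L_+-L_-)^2=\mathbb E\sinh(0.16\,U)\le\tfrac12\big(0.68^{-1/2}-1.32^{-1/2}\big)<0.42^2 .$$

By (9), the value is at least $0.4\cdot0.58\,b>0.23\,b$. □

## B THE IMITATION THEOREM

### B.1 MOVING ONE POWER SUM

**Lemma B.1.** *Let $\ell\ge1$ be an integer, $T\ge1$ and $0<\delta\le1$. There are $p\le122\,\ell T/\delta$ and a continuous, piecewise $C^1$ path $\lambda:[-T,T]\to[-\delta,\delta]^p$ such that*

$$\sum_j\lambda_j(t)=t,\qquad \sum_j|\dot\lambda_j|\le3,\qquad \sum_j\dot\lambda_j\lambda_j^{k-1}=0\quad(2\le k\le\ell).$$

*Proof.* Place $13\ell$ equally spaced centers $x_i^0$ on $\mathbb R/2\pi\mathbb Z$. Let $\mathcal U$ be the open box $\{x:|x_i-x_i^0|<1/(4\ell)\text{ for all }i\}$. For $x\in\mathcal U$, every point of the circle is within $1/(2\ell)$ of some $x_i$.

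Let $F$ be a real trigonometric polynomial of degree at most $\ell$. Bernstein's inequality $\|F'\|_\infty\le\ell\|F\|_\infty$ gives $\|F\|_\infty\le2\max_i|F(x_i)|$. By Hahn–Banach, there is a vector $v$ with $\|v\|_1\le2$ and

$$\sum_iv_iF(x_i)=F(0)\quad\text{for all such }F. \tag{11}$$

Evaluation at the $x_i$ is injective, so this linear system for $v$ has full row rank. Each such solution therefore extends smoothly to nearby $x$, with $\|v\|_1<3$. A partition of unity yields a smooth solution $v(x)$ on $\mathcal U$ with $\|v(x)\|_1\le3$.

Start one particle at each center at time $-T$, and move the particles by $\dot x=v(x)/\delta$. When a particle reaches distance $1/(8\ell)$ from its center, freeze it permanently. Replace it in the equation by a new particle, regarded as having rested at that center since time $-T$.

The total distance traveled is at most $6T/\delta$. There are thus at most $48\ell T/\delta$ replacements, and the motion continues until time $T$.

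For each particle put $\lambda_j=\delta\sin x_j$, so that $\sum_j|\dot\lambda_j|\le3$. Applying (11) to $F(x)=\cos x\,(\delta\sin x)^{k-1}$ gives

$$\sum_j\dot\lambda_j\lambda_j^{k-1}=\mathbf 1\{k=1\}\qquad(1\le k\le\ell).$$

Finally, append the constant coordinates $-\lambda_j(0)$. The sum is now $t$, and the number of coordinates is at most $2(13\ell+48\ell T/\delta)$. □

### B.2 DIMENSION-FREE CUMULANT BOUNDS

For a pair $e=\{a,b\}$ of distinct indices, write $\epsilon_e=\epsilon_a\epsilon_b$. The next lemma is an auxiliary high-temperature estimate, for which we claim no novelty. Its proof combines edge deletion with a walk bound on correlations in the manner of Fisher (1967). For related zero-free regions, see Barvinok & Barvinok (2021) and Patel et al. (2023).

**Lemma B.2.** *Let $A$ be symmetric and entrywise nonnegative, with $\|A\|_{\rm op}\le1/4$. If $y_e\in\mathbb C$ and $|y_e|\le A_e$, then $\mathbb E\prod_e(1+y_e\epsilon_e)\ne0$.*

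*Proof.* Put $\Gamma=\sum_{k\ge0}(2A)^k$. Then $\Gamma=I+2A\Gamma$ and $(A\Gamma)_{aa}\le1/2$. For an edge set $F$, let

$$\Pi_F=\prod_{e\in F}(1+y_e\epsilon_e),\qquad D_F=\mathbb E\,\Pi_F,\qquad C_F(a,b)=\mathbb E[\epsilon_a\epsilon_b\Pi_F]/D_F .$$

We show by induction on $|F|$ that $D_F\neq0$ and $|C_F(a,b)|\le\Gamma_{ab}$. Both statements hold for $F=\varnothing$.

Fix a vertex $a$, and list its edges in $F$ as $e_i=\{a,c_i\}$, $1\le i\le k$. Set $F_i=F\setminus\{e_1,\dots,e_i\}$. Since $D_{F_{i-1}}=D_{F_i}\big(1+y_{e_i}C_{F_i}(a,c_i)\big)$, the induction hypothesis gives

$$|D_F/D_{F_i}|\ge1-(A\Gamma)_{aa}\ge\tfrac12\qquad(1\le i\le k).$$

Taking $a$ non-isolated shows that $D_F\ne0$.

Now let $b\ne a$. The vertex $a$ is isolated in $F_k$, so $\mathbb E[\epsilon_a\epsilon_b\Pi_{F_k}]=0$. Telescoping gives

$$|C_F(a,b)|=\Big|\sum_iy_{e_i}C_{F_i}(c_i,b)\frac{D_{F_i}}{D_F}\Big|\le2(A\Gamma)_{ab}=\Gamma_{ab}.$$

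For $b=a$, we have $C_F(a,a)=1\le\Gamma_{aa}$. □

Let $V$ be an index set with

$$\sum_{a\in V}\sigma_a^2\le1,\qquad \sigma_a^2\le1/\ell\quad(a\in V). \tag{12}$$

Put $u=\sum_{a\in V}\sqrt{\sigma_a}\,\epsilon_ae_a$, and let $N$ be the off-diagonal part of $uu^\top$. It lies in the space $\mathcal H$ of symmetric matrices on $V$ with zero diagonal. In the natural orthonormal coordinates of $\mathcal H$,

$$N_{\{a,b\}}=\sqrt{2\sigma_a\sigma_b}\,\epsilon_a\epsilon_b.$$

Let $M_n$ and $K_n$ be the homogeneous parts of degree $n$ of $\mathbb Ee^{\langle N,x\rangle}$ and of its logarithm. Then $K_1=0$, and Euler's identity gives

$$nM_n=\sum_{k=2}^nkK_kM_{n-k}. \tag{13}$$

For a polynomial $P=\sum_\alpha p_\alpha x^\alpha$, define $\|P\|^2=\sum_\alpha\alpha!\,p_\alpha^2$.

**Lemma B.3.** *Under (12), $\|M_n\|\le2^{n/2}$ for every $n$, and $\|K_n\|\le B^n$ for $n\le\ell$, where $B=256$.*

*Proof. Moments.* The multinomial theorem gives $\mathbb E\langle N,N'\rangle^n=n!\,\|M_n\|^2$. In particular, all these moments are nonnegative, so adding a nonnegative constant to $\langle N,N'\rangle$ can only increase them. Moreover,

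$$\langle N,N'\rangle+\sum_{a\in V}\sigma_a^2=\Big(\sum_{a\in V}\sigma_a\epsilon_a\epsilon_a'\Big)^2 .$$

By (10), $n!\,\|M_n\|^2\le(2n-1)!!\le2^nn!$.

*One cumulant coefficient.* Near zero, write

$$\Lambda(J)=\log\mathbb E\exp\Big(\sum_eJ_e\epsilon_e\Big)=\sum_\alpha c_\alpha J^\alpha .$$

Regard $\alpha$ as a loopless multigraph with $n\ge1$ edges and degrees $d_a$. Flipping $\epsilon_a$ shows that $c_\alpha=0$ unless every degree is even. We may therefore assume that at most $n$ vertices have positive degree.

Set $J_e=0$ outside the support of $\alpha$. On the support, put $\rho_{ab}=\alpha_{ab}/(8\sqrt{d_ad_b})$. On the vertices of positive degree, the symmetric matrix $8\rho$ is similar to a stochastic matrix. Hence $\|\rho\|_{\rm op}=1/8$.

If $|J_e|\le\rho_e$, then $\cosh J_e\ne0$ and $|\tanh J_e|\le2\rho_e$. Since $e^{J_e\epsilon_e}=\cosh J_e\,(1+\epsilon_e\tanh J_e)$, Lemma B.2 shows that $\Lambda$ is analytic on this closed polydisc. There,

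$$\operatorname{Re}\Lambda\le\sum_e\rho_e\le n/16 .$$

On the torus $|J_e|=\rho_e$, the nonnegative function $n/16-\operatorname{Re}\Lambda$ has mean $n/16$. Its Fourier coefficient at $\alpha$ is $-c_\alpha\rho^\alpha/2$. Thus $|c_\alpha|\rho^\alpha\le n/8$. Using $\alpha_e^{\alpha_e}\ge\alpha_e!$, we obtain

$$|c_\alpha|\le\frac{16^n}{\alpha!}\prod_ad_a^{d_a/2}.$$

*Summation.* It follows that

$$\|K_n\|^2\le512^n\sum_\alpha\frac1{\alpha!}\prod_a(d_a\sigma_a)^{d_a},$$

where the sum is over multigraphs with $n$ edges and even degrees.

For fixed degrees, the multigraph $\alpha$ arises from $\prod_ad_a!/\alpha!$ of the $(2n-1)!!$ pairings of half-edges. The sum of $1/\alpha!$ over multigraphs with these degrees is therefore at most $2^nn!/\prod_ad_a!$. Writing $d_a=2k_a$ and using $d^d/d!\le e^d$, we get

$$\|K_n\|^2\le(1024e^2)^n\,n!\sum_{\sum k_a=n}\ \prod_a\sigma_a^{2k_a}.$$

For $n\le\ell$, we have $n\sigma_a^2/2\le1/2$. The last sum is then at most

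$$(2/n)^n\prod_a(1-n\sigma_a^2/2)^{-1}\le(2e/n)^n .$$

Hence $\|K_n\|^2\le(2048e^3)^n\le B^{2n}$. □

### B.3 PROOF OF THEOREM 3.1

Put $\delta=1/(16B)$ and $\ell=\lfloor\delta r/(123T)\rfloor$. We show that the distance in (5) is at most $6BT\,2^{-\ell}$. If $\ell=0$, this holds for any feasible priors, so assume $\ell\ge1$.

*The priors.* The set $V=\{a>\ell:\sigma_a>0\}$ satisfies (12). Take the path of Lemma B.1 and independent copies $(u_j,N_j)$ of $(u,N)$. Let $\pi_t$ be the law of

$$\Theta_t=t\sum_{a\le\ell}\sigma_ae_ae_a^\top+\sum_{j\le p}\lambda_j(t)u_ju_j^\top=tG+\sum_{j\le p}\lambda_j(t)N_j .$$

Its rank is at most $\ell+p\le r$. Since $\mathcal H\perp G$, we have $\langle G,\Theta_t\rangle=t$.

The components of $Z$ along $G$, in $\mathcal H$, and orthogonal to both are independent. The first is $N(t,1)$, and the third is pure noise. If $\mathcal H=\{0\}$, we are done. Otherwise the second component has density

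$$f_t=\varphi*\nu_{\lambda_1(t)}*\cdots*\nu_{\lambda_p(t)},$$

where $\varphi$ is the standard Gaussian density on $\mathcal H$ and $\nu_\lambda$ is the law of $\lambda N$. Take $Q$ to be the law of $Z^\perp$ at $t=0$. It remains to bound $\frac12\|f_t-f_0\|_1$.

*One spike.* Write $D=-\nabla$. Orthogonality of the Hermite polynomials and Cauchy–Schwarz give $\|P(D)\varphi\|_1\le\|P\|$. Now split $\varphi$ as a convolution of two Gaussians of covariance $I/2$. For homogeneous $P_1,P_2$ of total degree $n$, this gives

$$\|(P_1P_2)(D)\varphi\|_1\le2^{n/2}\|P_1\|\,\|P_2\|. \tag{14}$$

Taylor's formula gives $g_\lambda:=\varphi*\nu_\lambda=\sum_n\lambda^nM_n(D)\varphi$. For $|\lambda|\le\delta$, define

$$E_\lambda=\partial_\lambda g_\lambda-\sum_{k=2}^{\ell}k\lambda^{k-1}K_k(D)g_\lambda .$$

All the series involved converge in $L^1$, by (14) and Lemma B.3. Identity (13) cancels the terms of degree at most $\ell$, leaving

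$$E_\lambda=\sum_{n>\ell}\lambda^{n-1}\Big(nM_n-\sum_{k=2}^{\ell}kK_kM_{n-k}\Big)(D)\varphi .$$

Using (14), Lemma B.3 and $n^2\le4^{n-1}$,

$$\|E_\lambda\|_1\le\sum_{n>\ell}\delta^{n-1}n^2(2B)^n\le4B\,2^{-\ell}.$$

*All spikes.* Let $\nu^{(j)}$ be the convolution of the $\nu_{\lambda_i(t)}$ with $i\ne j$. Constant-coefficient differential operators commute with convolution, so

$$\partial_tf_t=\sum_{k=2}^{\ell}k\Big(\sum_j\dot\lambda_j\lambda_j^{k-1}\Big)K_k(D)f_t+\sum_j\dot\lambda_j\,E_{\lambda_j}*\nu^{(j)} .$$

The first sum vanishes by Lemma B.1. Convolution with a probability measure contracts $L^1$, so $\|\partial_tf_t\|_1\le12B\,2^{-\ell}$. Integrating from $0$ to $t$ completes the proof. □

### B.4 THE UPPER BOUNDS IN THEOREM 3.2

Theorem 2.1 gives $\mathfrak R_\infty(r,G)\ge0.23>\frac23c_\infty$ for every unit gradient. Next apply Theorem 3.1 with $T=1$, and use the priors $\pi_{\pm t_*}$ in (9). This gives

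$$\mathfrak R_\infty(r,G)\ge2t_*\Phi(-t_*)-Ce^{-cr}=c_\infty-Ce^{-cr}.$$

For estimation, apply the van Trees inequality with the prior density $T^{-1}\cos^2(\pi t/2T)$ on $[-T,T]$ (Gill & Levit, 1995). In the experiment $N(t,1)\otimes Q$, $|t|\le T$, every estimator has maximal risk at least $(1+\pi^2/T^2)^{-1}$.

Under the priors $\pi_t$, clipping an estimator to $[-T,T]$ does not increase its loss, and it bounds that loss by $4T^2$. Hence

$$\mathfrak M(r,G)\ge1-\pi^2/T^2-CT^3e^{-cr/T}.$$

For large $r$, take $T=cr/(5\log 2r)$, with the same $c$ as in the exponent. This gives $\Delta_r^{\rm est}\le C\log^2(2r)/r^2$. Enlarging $C$ covers the remaining values of $r$. □

## C SPECTRAL RULES FOR THE FLAT GRADIENT

Let $G=I_d/\sqrt d$ and $t=\langle G,\Theta\rangle$. Put

$$Y=\frac{Z+Z^\top}{\sqrt{2d}}=S+X,\qquad S=\frac{\Theta+\Theta^\top}{\sqrt{2d}} .$$

Here $X$ is a GOE matrix with limiting spectrum $[-2,2]$. Also $\operatorname{rank}S\le2r$ and $\operatorname{tr}S=\sqrt2\,t$.

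### C.1 THE RESPONSE TO A SPIKE OF ANY SIZE

Call a real function $f\in C^1(\mathbb R)$ *admissible* if it is analytic near $[-2,2]$ and $f'$ is a constant plus a bounded integrable function. For $|y|=1$, expand

$$f(y+1/y)=a_0+h(y)+h(1/y),\qquad h(y)=\sum_{n\ge1}a_ny^n .$$

Put $v_f=2\sum_nna_n^2$, and define

$$\tilde f(\lambda)=\begin{cases}h(\lambda),&|\lambda|\le1,\\ f(\lambda+1/\lambda)-a_0-h(1/\lambda),&|\lambda|>1.\end{cases}$$

We use the GOE central limit theorem (Bai & Yao, 2005). For $f$ analytic near $[-2,2]$, the variable $\operatorname{tr}f(X)-d\int f\,d\mu_{\rm sc}$ is asymptotically normal, where $\mu_{\rm sc}$ is the semicircle law. The limiting variance is $v_f$. The limiting mean is linear in $f$ and vanishes for odd $f$.

The shift $h(\lambda)$ caused by a subcritical spike is known (Jung et al., 2020, Theorem 4.2). We need uniformity over all spike sizes, which we obtain from the classical spectral-shift representation.

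**Lemma C.1.** *Fix $q$ and an admissible $f$. For symmetric $S$ of rank at most $q$, with nonzero eigenvalues $\lambda_j$, the difference*

$$\operatorname{tr}f(X+S)-\operatorname{tr}f(X)-\sum_j\tilde f(\lambda_j) \tag{15}$$

*is bounded by a constant depending only on $f$ and $q$. As $d\to\infty$, it tends to zero in probability, uniformly in $S$.*

*Proof.* The difference vanishes for affine $f$, so assume $f'\in L^1$. By interlacing, the eigenvalue counting functions of $X+S$ and $X$ differ by at most $q$. The two traces therefore differ by at most $q\|f'\|_1$.

For $|\lambda|<1$, the number $a_0+2h(\lambda)$ is a Poisson average of values of $f$. It follows that $|\tilde f|\le\frac32\|f'\|_1$ everywhere. Thus (15) is at most $\frac52q\|f'\|_1$ in absolute value.

For $\operatorname{Im}z>0$, let $f_z(x)=\arg(z-x)$. The derivatives $f_z'$ are multiples of the Poisson kernels, whose span is dense in $L^1(\mathbb R)$. It therefore suffices to treat $f=f_z$.

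Write $z=w+1/w$ with $|w|<1$. The factorization $z-y-1/y=w^{-1}(1-wy)(1-w/y)$ gives $\tilde f_z(\lambda)=\arg(1-\lambda w)$ for every real $\lambda$.

Write $S=\sum_j\lambda_ju_ju_j^\top$ with orthonormal $u_j$, and add the terms one at a time. By the determinant lemma and continuity in $\lambda_j$, step $j$ changes the trace of $f_z$ by $\arg(1-\lambda_j\zeta_j)$, where

$$\zeta_j=u_j^\top\Big(z-X-\sum_{i<j}\lambda_iu_iu_i^\top\Big)^{-1}u_j .$$

Let $\mathsf R=(z-X)^{-1}$, and let $U,\Lambda$ collect the eigenvectors and eigenvalues with $i<j$. Woodbury's identity gives

$$\zeta_j=u_j^\top\mathsf Ru_j+u_j^\top\mathsf RU\,(\Lambda^{-1}-U^\top\mathsf RU)^{-1}U^\top\mathsf Ru_j .$$

Orthogonal invariance and the semicircle law give $u_i^\top\mathsf Ru_k\to w\mathbf 1\{i=k\}$ in probability, uniformly over frames. Also $\|(\Lambda^{-1}-w)^{-1}\|_{\rm op}\le1/|\operatorname{Im}w|$ for every real $\Lambda$. Hence $\zeta_j\to w$ in probability, uniformly in $S$.

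Finally, $|\partial_\zeta\log(1-\lambda\zeta)|\le1/|\operatorname{Im}\zeta|$ for all real $\lambda$. So $\arg(1-\lambda_j\zeta_j)-\arg(1-\lambda_jw)\to0$ with the same uniformity. □

If $f$ is odd, then $\operatorname{tr}f(X)$ has mean zero. It is a $\sqrt2\|f'\|_\infty$-Lipschitz function of $W$, so it is sub-Gaussian uniformly in $d$. For odd admissible $f$ with $v_f>0$, we conclude that

$$\operatorname{tr}f(Y)-\sum_j\tilde f(\lambda_j)\ \longrightarrow\ N(0,v_f). \tag{16}$$

The convergence holds in Kolmogorov distance and in the first two moments, uniformly over $\operatorname{rank}\Theta\le r$.

### C.2 THE LOWER BOUNDS IN THEOREM 3.2

For $\omega>0$, let $h(y)=\sin(\omega y)/\omega$. There is an odd entire function $f_0$ with $f_0(y+1/y)=h(y)+h(1/y)$. Put $f=\chi f_0$, where $\chi$ is smooth, even, compactly supported, $[0,1]$-valued and equal to one on $[-3,3]$.

For $|\lambda|>1$, we have $\tilde f(\lambda)=\chi h(\lambda)-(1-\chi)h(1/\lambda)$, with $\chi$ evaluated at $\lambda+1/\lambda$. Therefore $|\tilde f|\le1/\omega$ everywhere. Also $a_1=1$ and

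$$\sum_nna_n^2\le\sum_{n\ge1}\Big(\frac{\omega^{n-1}}{(n-1)!}\Big)^2\le e^{2\omega}.$$

For $0<\eta<1$, define

$$\hat t=2^{-1/2}\operatorname{tr}\big(Y-\eta f(Y)\big).$$

By (16), $\hat t$ is uniformly asymptotically normal. Its center is within $\eta\beta$ of $t$, where $\beta=\sqrt2\,r/\omega$. Its limiting variance $s^2$ satisfies

$$(1-\eta)^2\le s^2\le1-2\eta+\eta^2e^{2\omega}.$$

*Estimation.* The limit superior of the maximal risk is at most $1-2\eta+\eta^2A$, where $A=e^{2\omega}+2r^2/\omega^2$. Take $\omega=\frac12\log(2r)$ and $\eta=1/A$. The limiting saving is at least $1/A\ge c\log^2(2r)/r^2$.

*Regret.* Use the sign of $\hat t$. Chebyshev's inequality bounds its regret by $O(1/|t|)$, uniformly in $\Theta$ and large $d$. On bounded ranges of $t$ we can apply (16). Hence

$$\limsup_d\mathfrak R_\infty(r,G)\le\sup_{t\ge0}2t\,\Phi\Big(-\frac{t-\eta\beta}s\Big).$$

The function $\log\Phi(-x)$ is concave, with derivative $-1/t_*$ at $t_*$. So $\Phi(-x)\le\Phi(-t_*)e^{1-x/t_*}$, and the last supremum is at most $c_\infty\,s\,e^{\eta\beta/(st_*)}$.

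Take $\omega=2r$ and $\eta=0.01\,e^{-4r}$. Then $s\le e^{-0.995\eta}$ and $\beta/(st_*)\le0.945$. The limiting regret is at most $c_\infty e^{-0.05\eta}$, which gives $\Delta_r^{\rm reg}\ge ce^{-4r}$. □

### C.3 PROOF OF THEOREM 4.1

*Lower bound.* We identify the likelihood ratios by the second-moment argument of Janson (1995), as Banerjee & Ma (2018) do for spiked models.

Fix $0<t<\min\{\tau,2^{-1/2}\}$ and put $\mu=\sqrt2\,t<1$. The priors $\Theta=\pm t\,\epsilon\epsilon^\top/\sqrt d$ are feasible for large $d$. Under them, $S$ has the single nonzero eigenvalue $\pm\mu$. By (10), their likelihood ratios against pure noise satisfy

$$\mathbb E_0L_\pm^2=\mathbb E\exp\big(t^2\langle\epsilon,\epsilon'\rangle^2/d\big)\le(1-\mu^2)^{-1/2}. \tag{17}$$

Let $p_n$ be the polynomial with $p_n(y+1/y)=y^n+y^{-n}$. Let $\xi_n$ be $\operatorname{tr}(\chi p_n)(Y)/\sqrt{2n}$, centered as in the central limit theorem. Under pure noise, the $\xi_n$ converge jointly to independent standard normals. By Lemma C.1, the two priors shift these limits by $b_n^\pm=(\pm\mu)^n/\sqrt{2n}$. Summing the series gives

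$$e^{\|b^\pm\|^2}=(1-\mu^2)^{-1/2},\qquad \tfrac14\|b^+-b^-\|^2=\tfrac12\operatorname{artanh}\mu^2=s(t)^2 .$$

Take any subsequential limit in law of $(L_+,L_-,\xi_1,\xi_2,\dots)$ under pure noise. Uniform integrability, which follows from (17), shows that in this limit

$$\mathbb E[L_\pm\mid\xi]=\exp\big(\langle b^\pm,\xi\rangle-\|b^\pm\|^2/2\big).$$

The right side has second moment $(1-\mu^2)^{-1/2}$. By (17) and Fatou's lemma, the second moment of $L_\pm$ is no larger. So $L_\pm$ equals its conditional expectation. Therefore

$$1-\operatorname{TV}(P_+,P_-)=\mathbb E_0\min(L_+,L_-)\to2\Phi(-s(t)).$$

By (9), the limit inferior of the values is at least $\psi(t)$.

*Upper bound.* The function $\psi$ tends to zero at $0$ and at $2^{-1/2}$. It therefore has a maximizer $t_0$ on $(0,\tau]\cap(0,2^{-1/2})$. Either $\psi'(t_0)=0$, or $t_0=\tau$ and $\psi'(t_0)\ge0$. Put

$$\mu=\sqrt2\,t_0,\qquad s_0=s(t_0),\qquad h(y)=\tfrac12\operatorname{artanh}(\mu y).$$

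Choose $y_1\in(1,1/\mu)$. Let $H$ be the odd function that equals $h$ on $[0,y_1]$ and follows its tangent line beyond $y_1$. Then $H$ is increasing and convex on $[0,\infty)$. Define $f$ by

$$f(y+1/y)=\begin{cases}h(y)+h(1/y),&|y|=1,\\ H(y)+h(1/y),&y\text{ real},\ |y|>1.\end{cases}$$

This function is odd, $C^1$ and analytic near $[-2,2]$. At infinity, its derivative is a constant plus $O(x^{-2})$. So $f$ is admissible, with $\tilde f=H$ and $v_f=s_0^2$.

Use the sign of $\operatorname{tr}f(Y)$. By symmetry, it suffices to consider $t>0$. If $\Theta$ has rank one, then $S$ has at most one positive eigenvalue $a$ and at most one negative eigenvalue $-b$; take either to be zero if absent. Since $a-b=\sqrt2\,t$, convexity gives

$$\sum_j\tilde f(\lambda_j)=H(a)-H(b)\ge H(\sqrt2\,t).$$

As $H$ grows at least linearly, Chebyshev's inequality bounds the regret by $O(1/t)$ for large $t$. Rank one also implies $t\le\|\Theta\|_{\rm F}/\sqrt d\le R_d/\sqrt d$. By (16), the limit superior of the maximal regret is at most

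$$\sup_{0<t\le\tau}\phi(t),\qquad \phi(t)=2t\,\Phi\big(-H(\sqrt2\,t)/s_0\big).$$

The function $\phi$ is log-concave, because $H$ is convex and $\log\Phi(-x)$ is concave and decreasing. At $t_0$, the functions $H(\sqrt2\,t)/s_0$ and $s(t)$ share the value $s_0$ and the derivative $t_0/[s_0(1-4t_0^4)]$.

Hence $\phi(t_0)=\psi(t_0)$ and $\phi'(t_0)=\psi'(t_0)$. By log-concavity, $t_0$ maximizes $\phi$ over $0<t\le\tau$. This matches the lower bound. □

## D MANY TIED POLICIES

**Upper bounds in Theorem 5.2.** Let $i^*$ be an optimal index. The rule maximizing $\langle G_i,Z\rangle$ loses at most $\max_i\langle G_i,W\rangle-\langle G_{i^*},W\rangle$. This has mean at most $\sqrt{2\log m}$.

For the second bound, let $\hat\Theta$ be the rank-$r$ truncated singular value decomposition of $Z$. Then $\hat\Theta-\Theta$ has rank at most $2r$ and operator norm at most $2\|W\|_{\rm op}$. The rule maximizing $\langle G_i,\hat\Theta\rangle$ therefore loses at most $8rd^{-1/2}\|W\|_{\rm op}$. Since $\mathbb E\|W\|_{\rm op}\le2\sqrt d$, its regret is at most $16r$.

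**Lower bound.** Put $q=\lceil r/2\rceil$ and $t=c_1\min\{q,\sqrt{\log m}\}$, where $c_1$ is a small universal constant.

*One prior for each policy.* Fix $i$ and work in the singular coordinates of $G_i$. Let $\Sigma=\operatorname{diag}(\sigma_a)_{a\ge q}$. Then $\|\Sigma\|_{\rm F}\le1$ and $\|\Sigma\|_{\rm op}\le q^{-1/2}$.

Let $E=(\epsilon_{aj})_{a\ge q,\,j\le q}$ be a matrix of independent signs. Comparison with Gaussian entries and Chevet's inequality (Gordon, 1985) give

$$\mathbb E\|\Sigma E\|_{\rm op}\le\sqrt{\pi/2}\,\big(\|\Sigma\|_{\rm F}+\sqrt q\,\|\Sigma\|_{\rm op}\big)<3 .$$

Condition $E$ on the event $\|\Sigma E\|_{\rm op}\le6$, which has probability at least $1/2$. With $u_j=\sum_{a\ge q}\sqrt{\sigma_a}\,\epsilon_{aj}e_a$, set

$$\Theta=t\sum_{a<q}\sigma_ae_ae_a^\top+\frac tq\sum_{j\le q}u_ju_j^\top=:tG_i+N .$$

The rank is at most $2q-1\le r$. The matrix $N$ has zero diagonal, so $N\perp G_i$. The conditioning event is invariant under sign changes of rows, so $\mathbb EN=0$.

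*The nuisance is hard to see.* Let $A$ be the off-diagonal part of $\Sigma EE^\top\Sigma$. Then $\|A\|_{\rm op}\le36$ and $\|A\|_{\rm F}^2\le36^2q$. If $\epsilon_j'$ are the columns of $E'$, then

$$\langle N,N'\rangle=\frac{t^2}{q^2}\sum_{j\le q}\epsilon_j'^\top A\epsilon_j' .$$

We use the following bound from the proof of Theorem 1.1 of Rudelson & Vershynin (2013). If $A$ has zero diagonal and $|\theta|\le c/\|A\|_{\rm op}$, then $\mathbb Ee^{\theta\epsilon^\top A\epsilon}\le e^{C\theta^2\|A\|_{\rm F}^2}$. For unconditioned $E'$ and small $c_1$, it gives $\mathbb Ee^{2\langle N,N'\rangle}\le e^{y}$ with $y=Ct^4/q^2$.

The function $e^x-1-x$ is nonnegative, and $\langle N,N'\rangle$ has mean zero whether or not $E'$ is conditioned. After conditioning, we therefore have $\mathbb Ee^{2\langle N,N'\rangle}\le2e^y-1\le e^{2y}$.

Let $\mathcal D(s)$ be the Kullback–Leibler divergence of the law of $\sqrt sN+W$ from that of $W$. Then

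$$\mathcal D(2)\le\log\mathbb Ee^{2\langle N,N'\rangle}\le Cc_1^2t^2.$$

The I-MMSE identity (Guo et al., 2005) gives $\mathcal D'(s)=\frac12\mathbb E\|\mathbb E[N\mid\sqrt sN+W]\|_{\rm F}^2$, which is nondecreasing in $s$. Consequently,

$$\mathcal D(1)\le Cc_1^2t^2,\qquad \mathbb E\|\mathbb E[N\mid N+W]\|_{\rm F}^2\le Cc_1^2t^2 . \tag{18}$$

*The Bayes regret.* Draw $I$ uniformly from $\{1,\dots,m\}$, and draw $\Theta$ from the corresponding prior. For small $c_1$, each conditional law of $Z$ has divergence $t^2/2+\mathcal D(1)\le c_1^2\log m$ from pure noise. Fano's inequality for $m\ge3$, and Pinsker's inequality for $m=2$, give $\mathbb P(\hat I\ne I)\ge1/4$ for every rule.

By orthonormality and (18), the Bayes regret is at least

$$\mathbb E\langle G_I-G_{\hat I},\Theta\rangle=t\,\mathbb P(\hat I\ne I)-\mathbb E\big\langle G_{\hat I},\mathbb E[N\mid Z,I]\big\rangle\ge\frac t4-Cc_1t .$$

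For small $c_1$, this is at least $t/8$, which proves (8). □
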